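# Simulating known-variance Gaussian noise in regression with unknown errors and an ℓ₄-estimable mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one sample from a fixed-design regression with errors of unknown distribution can be converted into a sample with the same mean and Gaussian errors of known variance. Suppose that, in the Gaussian model, some estimator has with high probability an unnormalized $\ell_4$ error that is polylogarithmically smaller than the noise level, over a range of noise levels. We show that $O(\log n)$ calls to this estimator perform the conversion in total variation, at the price of a factor $O(\log n)$ in the squared noise scale. The errors may be independent and centered with a known bound. They may also be i.i.d. and symmetric without moments, provided that their scale and a bound on the signal lie in a known polynomial range. For bounded errors, the logarithmic factor cannot be improved in general, and the resulting sparsity threshold $\sqrt n$ is sharp up to logarithms. Without the $\ell_4$ condition, we determine how Gaussian prediction bounds transfer to bounded errors under black-box access.

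## 1 Introduction

We observe one vector from the linear model
$$Y=f^*+\varepsilon,\qquad f^*=\mathbf X\beta^*\in\mathbb R^n, \tag{1}$$
where the design $\mathbf X$ is deterministic and may have many more columns than rows. The theory of this model is most complete when $\varepsilon$ is Gaussian white noise of known variance. Procedures such as fixed-design knockoffs [1], exact post-selection inference [12] and Gaussian data fission [13] rely on the precise form of the noise distribution.

This assumption is usually relaxed one method at a time. The square-root Lasso [2] and the methods surveyed in [9] dispense with the variance. Chen and Dalalyan [6] do so under fused sparsity, where $\mathbf M\beta^*$ is sparse for a known $q\times p$ matrix $\mathbf M$, and apply their estimator to regression with outliers. They leave open the treatment of non-Gaussian errors, of variable selection, and of $q>p$.

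Here we transform the data instead of the method. We construct from $Y$ a vector $W$ whose law is close in total variation to $\mathcal N(f^*,t^2\mathbf I_n)$, with $t$ known. Every Gaussian test, confidence set or selection rule can then be applied to $W$. It keeps the error probabilities it has at noise level $t$, up to the total variation error.

The only structural requirement is a pilot estimator for the Gaussian model with small $\ell_4$ error. We need no smoothness, replication or random design.

- Theorem 2.1 treats independent centered errors with a known bound, whose laws may all differ. For sparse regression with a Gaussian design, it applies in polynomial time up to sparsity $\sqrt n$, logarithms aside.
- Theorem 2.2 shows that this threshold is sharp when $p\gg s^2$. It also shows that, on cubes, the variance inflation is optimal, constant included.
- Theorem 2.3 drops the $\ell_4$ condition and transfers prediction bounds to bounded errors, with a black-box lower bound.
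- Theorem 3.1 treats i.i.d. symmetric errors with unknown scale and arbitrary tails, given a crude bound on the signal and the scale.

Throughout, $n\ge3$, $G\sim\mathcal N(0,\mathbf I_n)$, and $Z\sim\mathcal N(0,1)$ has density $\varphi$. Norms are unnormalized, and $[z]_\tau$ denotes $z$ clipped to $[-\tau,\tau]$. The letter $C$ denotes numerical constants.

## 2 Gaussianization under unknown errors

### 2.1 The procedure

Let $\mathcal A(y,u)$ be any measurable, possibly randomized, estimator of the mean from data $y$ with Gaussian noise of standard deviation $u$. Fix $\lambda\ge1$ and define
$$g(z)=[z]_\lambda,\qquad p_b(z)=\varphi(z)\{1+b\,g(z)\},\qquad |b|\le1/\lambda .$$
Each $p_b$ is a probability density.

We keep a weight $L_i$ for each observation, initially equal to one. A *round* with functions $a_1,\dots,a_n:\mathbb R\to\mathbb R$ does the following, independently over $i$:
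$$\text{draw }\zeta_i\sim p_{a_i(Y_i)/L_i},\qquad\text{then set } L_i\leftarrow L_i+a_i(Y_i)\,g(\zeta_i). \tag{2}$$
We call $\zeta\in\mathbb R^n$ the *message* of the round.

Given $\sigma>0$ and $\gamma,\delta\in(0,1)$, put
$$K=\lceil\log(n/\delta)\rceil,\quad t=(1+\gamma)\lambda\sigma,\quad t_k=(1+4/\gamma)^{K-k}t,\quad \tau_k=\sigma+\frac{\gamma t_k}{8\lambda K}.$$

> **Procedure (G1).** Set $W_0=Y+t_0G$. For $k=1,\dots,K$:
> 1. Compute the pilot $\hat f_{k-1}=\mathcal A(W_{k-1},t_{k-1})$.
> 2. Run a round with $a_{ki}(y)=[y-\hat f_{k-1,i}]_{\tau_k}/t_k$, obtaining the message $\zeta_k$.
> 3. Set $W_k=\hat f_{k-1}+t_k\zeta_k$.
>
> Return $W=W_K$.

### 2.2 Relation with asymptotic equivalence and reductions

Gaussian approximations of whole experiments are classical in smooth regression. Grama and Nussbaum [10] treat a known error law, and Cai and Zhou [5] use local medians to accommodate unknown laws. Both exploit the fact that neighboring observations have almost equal means, which fails for a general design. Central limit theorems such as [7, 18] allow general designs, but concern particular statistics.

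The rejection kernels of [15, 4] convert Bernoulli variables into Gaussian ones when the parameter takes two values. Lou, Bresler and Pananjady [14] allow continuous parameters for specified source distributions. In imaging, [17, 16] train denoisers under unknown noise from collections of noisy images.

We borrow two ideas. One is a channel whose density is affine in its input, as in locally private mean estimation [8]. The other is localization around a preliminary estimate, which normally requires sample splitting. The ingredient that we believe to be new is the division by $L_i$ in (2). It lets the same observations be used in every round.

### 2.3 Basic properties

Suppose that the functions of each round depend on the data only through earlier messages, and that for some $\gamma_0>0$
$$\lambda\sum_k|a_{ki}(y)|\le1-\gamma_0\qquad\text{for all } i,\ y. \tag{3}$$
Then $\lambda|a_{ki}(Y_i)|\le L_i$ at the start of round $k$, so (2) is well defined. In (G1) the left side of (3) is at most
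$$\frac{1+\gamma/4}{1+\gamma}+\frac\gamma8\le1-\frac\gamma4 .$$

To sample from $p_b$, draw $Z$, keep it with probability $\{1+bg(Z)\}/2$, and otherwise change its sign. Thus (G1) costs $K$ calls to $\mathcal A$ and $O(nK)$ further operations.

The key property is that the conditional densities telescope. Given $Y=y$, the first $k$ messages have density
$$\prod_{l\le k}\prod_i\varphi(\zeta_{li})\ \cdot\ \prod_i\Big\{1+\sum_{l\le k}a_{li}(y_i)g(\zeta_{li})\Big\}. \tag{4}$$
When no residual is clipped, this is affine in each $y_i$. Integrating out independent errors then leaves only their means.

### 2.4 Finite sample bounds

**Definition 2.1.** *We call $\mathcal A$ an $(\eta,D,\delta)$-pilot for $f^*$ above level $t$ if, for every $u\ge t$, the error $h=\mathcal A(f^*+uG,u)-f^*$ satisfies*
$$\|h\|_4\le\eta u\qquad\text{and}\qquad\|h\|_2^2\le Du^2$$
*with probability at least $1-\delta$.*

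By the Cauchy–Schwarz inequality, one can always take $D=\eta^2\sqrt n$. The definition involves only Gaussian noise of known variance.

**Theorem 2.1.** *Let the errors be independent and centered. Let $\mathcal A$ be an $(\eta,D,\delta)$-pilot for $f^*$ above $t=(1+\gamma)\lambda\sigma$. Then the output of (G1) satisfies*
$$\mathrm{TV}\big(W,\mathcal N(f^*,t^2\mathbf I_n)\big)\le(K+1)\delta+C_\gamma\Big\{(\lambda K\eta)^2+\sqrt{KD}\,e^{-\lambda^2/4}\Big\}+\frac2\sigma\sum_i\mathbf E\big[|\varepsilon_i|\mathbf 1_{|\varepsilon_i|>\sigma}\big],$$
*where $C_\gamma$ depends only on $\gamma$.*

Take $\delta=1/n$ and $\lambda=\sqrt{2\log n}$. If $|\varepsilon_i|\le\sigma$, the bound tends to zero as soon as $\eta=o(\log^{-3/2}n)$, and $t^2=O(\sigma^2\log n)$. The errors may be skewed, discrete and heteroscedastic, and their laws may depend on $f^*$. In particular, binary responses are covered. For sub-Gaussian errors with known parameter $v$, the choice $\sigma=2v\sqrt{\log n}$ gives $t^2=O(v^2\log^2n)$.

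Lemma 3.2 below supplies pilots. For $s$-sparse regression with a standard Gaussian design, the total variation error vanishes when $s\log(pn)\log^3n=o(\sqrt n)$.

The next theorem shows that neither this restriction nor the logarithmic inflation is an artifact. In it, a *transformation* is any Markov kernel, with no limit on computation.

**Theorem 2.2.** *Let $n\to\infty$.*

*(a) Let $\mathbf X$ have i.i.d. standard Gaussian entries. Assume that $p/s^2\to\infty$, $s\log n=o(n)$ and $s/(t^2\sqrt n)\to\infty$. With probability tending to one over $\mathbf X$, every transformation has total variation error at least $1/2-o(1)$ for some $s$-sparse $\beta^*$ and some independent centered errors bounded by $2$.*

*(b) Fix $a\in(1/4,1/2)$ and $\gamma\in(0,1)$, and put $D=n^{1-2a}$. Let the $Y_i\in\{\pm1\}$ be independent with means $f_i^*\in[-n^{-a},n^{-a}]$. If $t\le(1-\gamma)\sqrt{2\log D}$, the worst-case total variation error of every transformation tends to one.*

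In (b), the zero estimator is an $(n^{1/4-a},D,1/n)$-pilot above level one, and the errors are bounded by $1+o(1)$. Theorem 2.1 with $\lambda=(1+\gamma)\sqrt{2\log D}$ therefore gives a vanishing error. Hence the smallest variance that can be simulated in this model is $(2+o(1))\log D$.

When no $\ell_4$ pilot exists, the whole experiment may be impossible to simulate. Prediction bounds still transfer, at a price set by the confidence with which they hold.

**Theorem 2.3.** *Let $1\le x\le D$, and consider the condition*
$$\mathbf P\big(\|\mathcal A(f^*+uG,u)-f^*\|_2^2>Du^2\big)\le e^{-x}\qquad\text{for all }u\ge\sigma. \tag{5}$$

*(a) Assume (5), and let the errors be martingale differences bounded by $\sigma\in[\sigma_-,\sigma_+]$. There is a procedure that knows only $D,x,\sigma_-,\sigma_+$ and makes at most $K=\lceil\log_2(\sqrt n\,\sigma_+/\sigma_-)\rceil$ calls to $\mathcal A$, such that*
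$$\|\hat f-f^*\|_2^2\le C\sigma^2D^2/x$$
*with probability at least $1-Ke^{-x/4}$. It uses $O(nK)$ further operations.*

*(b) Let $\sigma=1$, and consider any procedure that accesses $\mathcal A$ only through at most $N$ calls. Put $H=x+\log(8N)$. Let $d$ be an integer with $C_0H\le d\le\min\{n,D^2/(C_0H)\}$, where $C_0$ is a large numerical constant. Then there exist $f^*$, independent centered errors bounded by one, and $\mathcal A$ satisfying (5), such that $\|\hat f-f^*\|_2^2\ge d/16$ with probability at least $1/2$.*

For $x$ of order $D$, part (a) loses only a constant factor. This is the case for every estimator that is $O(1)$-Lipschitz in $y$, by Gaussian concentration, with $D$ a constant multiple of its normalized risk. For $\log(8N)\le x\ll\min(D,n)$, the black-box rate is exactly of order $\min(D^2/x,n)$, since the value $n$ is attained by $Y$ itself.

## 3 Application to robust estimation and fused sparsity

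Theorem 2.1 tolerates outliers if the pilot does. Let $O$ be a fixed set of indices, and let $Y_O$ be arbitrary but independent of the remaining errors. Suppose that Definition 2.1 continues to hold when the inputs of $\mathcal A$ indexed by $O$ are replaced by any fixed values. Then the theorem holds for $W_{O^c}$, with the last sum taken over $i\notin O$ (see Appendix A).

For i.i.d. symmetric errors, we can remove both the tail condition and the knowledge of the scale, and the pilot need not be robust. As with Huber's pseudo-observations [11], we pass the residuals through a score function. Its unknown average slope is estimated from weak additional messages.

Fix an odd function $\psi$ such that $\psi(z)=z$ on $[-1,1]$, $\psi=0$ outside $[-16,16]$, $|\psi|\le2$, and $\psi'$ is 1-Lipschitz with values in $[-1/8,1]$. A piecewise quadratic function will do. Given $R>0$ and an integer $K\ge1$, put
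$$\lambda=\sqrt{\log n},\qquad\tau_k=2^{1-k}\sqrt n\,R,\qquad t_k=600\lambda\tau_k .$$

> **Procedure (G2).** Set $\hat f_0=0$. For $k=1,\dots,K$:
> 1. If $k\ge2$ and $\|\hat f_{k-1}-\hat f_{k-2}\|_\infty>\tau_k/K$, exit the loop.
> 2. Run a *probe round* with $a_i(y)=n^{-1/4}\psi'\big((y-\hat f_{k-1,i})/\tau_k\big)$. From its message compute $\hat\alpha_k=n^{-3/4}\sum_i\zeta_i/\mathbf P(|Z|\le\lambda)$. If $\hat\alpha_k<1/4$, exit the loop.
> 3. Run a *main round* with $a_i(y)=\psi\big((y-\hat f_{k-1,i})/\tau_k\big)/(600\lambda\hat\alpha_k)$. From its message compute $\hat f_k=\mathcal A(\hat f_{k-1}+t_k\zeta,t_k)$.
>
> Let $j$ be the last completed stage. Run one more round with the functions of its main round, and return $W=\hat f_{j-1}+t_j\zeta$ and $\hat t=t_j$. If no stage was completed, return $W=0$ and $\hat t=t_0$.

**Theorem 3.1.** *Let the errors be i.i.d. and symmetric, and let $\sigma^*$ be a median of $|\varepsilon_1|$. Assume that $R\ge\max(\|f^*\|_\infty,\sigma^*)$ and $4\lambda K\le n^{1/4}$. Let $\mathcal A$ be an $(\eta,\eta^2\sqrt n,\delta)$-pilot for $f^*$ above $t_K$, with $\eta\ge n^{-1/4}$. Then the output of (G2) can be coupled with a standard Gaussian vector $G$, independent of $\hat t$, so that*
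$$W=f^*+\hat t\,G\qquad\text{and}\qquad\hat t\le1200\sqrt{\log n}\,\max\big(\sigma^*,2^{-K}\sqrt n\,R\big)$$
*with probability at least $1-C(K\delta+\lambda K^{3/2}\eta)$.*

If $R/\sigma^*$ is bounded by a known power of $n$, one can take $K=O(\log n)$ and obtain $\hat t=O(\sigma^*\sqrt{\log n})$. Cauchy errors are allowed. So are symmetric gross errors of any size, occurring independently with probability below one half.

It remains to provide pilots under fused sparsity. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathbf X(\ker\mathbf M)$, and let $r$ be its rank. Define
$$\mathcal C=\big\{v:\|(\mathbf Mv)_{J^c}\|_1\le\|(\mathbf Mv)_J\|_1\text{ for some }|J|\le s\big\}.$$

**Lemma 3.2.** *Let $s\ge1$ and $\|\mathbf M\beta^*\|_0\le s$. Assume that $\|\mathbf Xv\|_4\le An^{-1/4}\|\mathbf Xv\|_2$ for all $v\in\mathcal C$. Each of the following estimators is an $(An^{-1/4}\sqrt D,D,\delta)$-pilot above every level.*

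*(a) Least squares over $\{\|\mathbf M\beta\|_0\le s\}$, with $D=C\{r+s\log(2q/\delta)\}$. Here $\mathbf M$ is arbitrary, and $q>p$ is allowed.*

*(b) The known-variance Dantzig selector, which is a linear program, with $D=C\{r+\kappa^{-2}s\log(2q/\delta)\}$. Here we assume that $\mathbf M$ has a right inverse $\mathbf M_\dagger$, that the columns of $\mathbf B=(\mathbf I_n-\boldsymbol\Pi)\mathbf X\mathbf M_\dagger$ have norm at most $2\sqrt n$, and that*
$$\|\mathbf B\Delta\|_2\ge\kappa\sqrt n\,\|\Delta_J\|_2\quad\text{whenever } |J|\le s\text{ and }\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1 .$$

The condition in (b) is the restricted eigenvalue condition of [3], in the form used in [6]. With $\delta=1/n$ and $K=O(\log n)$, the error in Theorem 2.1 vanishes for bounded noise if $A^2D\log^3n=o(\sqrt n)$. The error in Theorem 3.1 vanishes if $A^2D\log^4n=o(\sqrt n)$.

As an example, let $\mathbf M=\mathbf I_p$, let $\mathbf X$ be standard Gaussian, and let $s\log(2p)=o(\sqrt n)$. The unit vectors of $\mathcal C$ have $\ell_1$ norm at most $2\sqrt s$, so their Gaussian width is $o(n^{1/4})$. By the inequalities of Gordon and Chevet [19] and Gaussian concentration, with probability tending to one they all satisfy $\|\mathbf Xv\|_2\ge\sqrt n/2$ and $\|\mathbf Xv\|_4\le Cn^{1/4}$. Thus $A$ and $1/\kappa$ are bounded.

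## 4 Conclusion and perspectives

Under an $\ell_4$ pilot condition, fixed-design regression reduces to Gaussian regression with known variance, both for bounded independent errors and for i.i.d. symmetric errors. The reduction applies to all procedures at once, variable selection included. For bounded errors, its logarithmic cost is unavoidable in general, and its range of sparsity is sharp up to logarithms.

We do not claim that the $\ell_4$ condition or the logarithm is necessary for every parameter set. Characterizing the smallest variance that can be simulated for a given set is open. So is the case of asymmetric errors with unknown scale. The constants in (G2) are not optimized, and we report no experiments.

# Supplementary material

## A Proof of Theorem 2.1

We first study a general sequence of rounds. The functions of a round may depend on earlier messages and on a random *seed* independent of $Y$. The seed includes the internal randomness of $\mathcal A$.

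**Lemma A.1.** *Let the $Y_i$ be independent with laws $P_i$, and assume (3). Put*
$$m_{ki}=\int a_{ki}\,dP_i,\qquad\bar L_{ki}=1+\sum_{l\le k}m_{li}\,g(\zeta_{li}).$$
*Given the seed and the earlier messages, $\zeta_k$ has law $\bigotimes_ip_{b_i}$ with $b_i=m_{ki}/\bar L_{k-1,i}$. Moreover, for every $\theta\in[-1,1]^n$,*
$$\mathrm{KL}\Big(\mathcal N(\theta,\mathbf I_n)\,\Big\|\,\bigotimes_ip_{b_i}\Big)\le\frac C{\gamma_0^3}\Big\{\|\theta\|_4^4+e^{-\lambda^2/2}\|\theta\|_2^2+\|m_k-\theta\|_2^2+\lambda^2\|\theta\|_4^2\Big(\sum_{l<k}\|m_l\|_4\Big)^2\Big\}. \tag{6}$$

*Proof.* Condition on the seed. Given $Y$ and the past, the density of $\zeta_{ki}$ is $\varphi$ times the ratio of the new weight $L_i$ to the old one. Multiplying these densities gives (4).

For fixed messages, the $a_{li}$ are fixed functions. Integrating (4) against $\bigotimes_iP_i$ therefore gives $\prod_{l,i}\varphi(\zeta_{li})\prod_i\bar L_{ki}$. The ratio of these expressions for $k$ and $k-1$ proves the first claim.

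By (3), $\gamma_0\le\bar L_{ki}\le2$ for all messages, so $p_{b_i}\ge\gamma_0\varphi/2$. In one coordinate, bound the Kullback–Leibler divergence by the $\chi^2$ divergence:
$$\mathrm{KL}\big(\mathcal N(\theta,1)\|p_b\big)\le\frac2{\gamma_0}\mathbf E\big(e^{\theta Z-\theta^2/2}-1-bg(Z)\big)^2\le\frac6{\gamma_0}\Big\{e^{\theta^2}-1-\theta^2+\theta^2\mathbf E(Z-g(Z))^2+(b-\theta)^2\Big\}.$$
For $|\theta|\le1$ we have $e^{\theta^2}-1-\theta^2\le\theta^4$. Also,
$$\mathbf E(Z-g(Z))^2=2\int_0^\infty z^2\varphi(z+\lambda)\,dz\le e^{-\lambda^2/2}.$$
Finally,
$$\gamma_0|b_i-\theta_i|\le|m_{ki}-\theta_i|+|\theta_i|\,|\bar L_{k-1,i}-1|,\qquad\|\bar L_{k-1}-1\|_4\le\lambda\sum_{l<k}\|m_l\|_4 .$$
Summing over $i$ and applying the Cauchy–Schwarz inequality proves (6). ∎

We use the lemma through the following comparison. Let $P$ be the law of the seed and the messages. Let $Q$ be obtained from $P$ by changing the conditional laws of some rounds. Suppose that each pilot is labeled accurate or inaccurate, and let $E$ be the event that all pilots are accurate. For any event $F$,
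$$Q(F)-P(F)\le Q(E^c)+Q(F\cap E)-P(F\cap E).$$
The event $F\cap E$ is determined by the process stopped at its first inaccurate pilot. Pinsker's inequality and the chain rule for the stopped process give
$$\mathrm{TV}(P,Q)\le Q(E^c)+\Big(\tfrac12\,\mathbf E_Q\sum_k\mathrm{KL}_k\Big)^{1/2}. \tag{7}$$
Here $\mathrm{KL}_k$ is the conditional divergence of $Q$ from $P$ in round $k$. The sum runs over the rounds begun while all pilots so far are accurate.

**Step I: reduction to bounded errors.** Put $\pi_i=\mathbf E[|\varepsilon_i|\mathbf 1_{|\varepsilon_i|>\sigma}]/\sigma$. Move the mass of $\varepsilon_i$ outside $[-\sigma,\sigma]$ to zero. This changes the law by at most $\pi_i$ in total variation and creates a mean $e_i$ with $|e_i|\le\sigma\pi_i$.

Now mix in an atom at $-\sigma\operatorname{sign}(e_i)$ with weight $|e_i|/(\sigma+|e_i|)\le\pi_i$. The resulting law is centered. At the cost of $2\sum_i\pi_i$, we may thus assume that $|\varepsilon_i|\le\sigma$.

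**Step II: the first pilot.** Replace $W_0$ by $f^*+t_0G$. This changes the joint law of $(Y,W_0)$ by at most $\sigma\sqrt n/(2t_0)\le\delta$, since $t_0\ge\sigma n/\delta$. The new $W_0$ is independent of $Y$, and we include it in the seed. Lemma A.1 now applies with $\gamma_0=\gamma/4$.

**Step III: comparison with Gaussian messages.** Put $\rho=1+4/\gamma$. We may assume that $\lambda K\eta\le\gamma/(8\rho)$, since otherwise the claim is trivial for large $C_\gamma$.

Let $\theta_k=(f^*-\hat f_{k-1})/t_k$, and let $Q$ draw $\zeta_k$ from $\mathcal N(\theta_k,\mathbf I_n)$. Under $Q$, the vector $W_k$ has law $\mathcal N(f^*,t_k^2\mathbf I_n)$ and is independent of the past. Call $\hat f_k$ accurate if it satisfies the bounds of Definition 2.1 with $u=t_k$. Then $Q(E^c)\le K\delta$.

If $\hat f_{k-1}$ is accurate, then $\|\theta_k\|_4\le\rho\eta$ and $\|\theta_k\|_2^2\le\rho^2D$. Every $y$ in the support of $P_i$ then satisfies
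$$|y-\hat f_{k-1,i}|\le\sigma+\rho\eta t_k\le\tau_k .$$
Hence no clipping occurs and $m_k=\theta_k$. By (6), each term in (7) is at most $C_\gamma(\lambda^2K^2\eta^4+De^{-\lambda^2/2})$. There are at most $K$ terms, and $\lambda K^{3/2}\eta^2\le(\lambda K\eta)^2$. This proves the theorem. ∎

For the version with outliers, apply the same steps to the coordinates outside $O$. Include in the seed both $Y_O$ and the random numbers used to process it. Under $Q$, the vector $W_{k,O^c}$ is Gaussian and independent of $W_{k,O}$, so the assumed pilot bound applies.

## B Proof of Theorem 2.2

**Part (a).** As in lower bounds for unknown variance [20], we hide a random sparse signal in the noise.

Take $s$ disjoint blocks of $B=\lfloor p/s\rfloor$ columns. Let $J$ contain one uniformly chosen column from each block, and set $f^J=n^{-1/2}\mathbf X\mathbf 1_J$. Given $J$, its coordinates are i.i.d. $\mathcal N(0,s/n)$.

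Let $P_J$ be the law of independent signs with means $[f_i^J]_1$. Let $P_0$ be the uniform law on signs, which corresponds to $\beta^*=0$.

Let $J'$ be an independent copy of $J$. The variables $f_1^J$ and $f_1^{J'}$ are jointly Gaussian with correlation $|J\cap J'|/s$. Functions of two such variables cannot have a larger correlation, by Gebelein's inequality. Thus $\mathbf E_{\mathbf X}[f_1^J]_1[f_1^{J'}]_1\le|J\cap J'|/n$, and
$$1+\mathbf E_{\mathbf X}\,\chi^2(\mathbf E_JP_J\|P_0)=\mathbf E\prod_i\big(1+[f_i^J]_1[f_i^{J'}]_1\big)\le\mathbf E\,e^{|J\cap J'|}=\Big(1+\frac{e-1}B\Big)^s\to1 .$$

Call $J$ good if $\|f^J\|_\infty\le1$ and $\|f^J\|_2^2\ge s/2$. This event has probability tending to one. By Markov's inequality, with probability tending to one over $\mathbf X$, the average of $P_J$ over good $J$ is within $o(1)$ of $P_0$ in total variation. This remains true after any transformation. Each good $P_J$ is an instance of (1) with independent centered errors bounded by $2$.

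The Gaussian targets, however, are separated. Under $\mathcal N(f,t^2\mathbf I_n)$, the statistic $\|W\|_2^2/t^2$ has mean $n+\nu$ and variance $2n+4\nu$, where $\nu=\|f\|_2^2/t^2$. By Chebyshev's inequality, it exceeds $n+s/(4t^2)$ with probability $o(1)$ when $f=0$, and with probability $1-o(1)$ uniformly over good $J$. So the error at zero and the largest error over good $J$ sum to at least $1-o(1)$.

**Part (b).** Gaussian noise can be added to the output, so it suffices to take $t=(1-\gamma)\sqrt{2\log D}$. Put $h=n^{-a}$ and $f^*=hv$, with $v$ uniform on $\{\pm1\}^n$. Define
$$\ell=(1-\gamma/2)\sqrt{2\log D},\quad c_i=\operatorname{sign}(W_i)\mathbf 1_{|W_i|>\ell t},\quad T=\sum_ic_i^2,\quad S=\sum_ic_iv_i .$$
Let $\pi=\mathbf P(|Z|>\ell)$. Then $h^2n\pi=D\pi\to\infty$. Consider the event
$$F=\{T\ge n\pi/2,\ S\ge(1+\gamma/8)hT\}.$$

Suppose first that $W$ is a transformation of $Y$. Given $(Y,W)$, the $v_i$ are independent with means $hY_i$. So $S$ has conditional mean at most $hT$ and conditional variance at most $T$. Chebyshev's inequality gives $\mathbf P(F)\le128/(\gamma^2h^2n\pi)\to0$.

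Suppose next that $W=hv+tG$. Then $T$ is binomial with success probability at least $\pi$, so $T\ge n\pi/2$ with probability tending to one. Given $W$, the $v_i$ are independent with means $\tanh(hW_i/t^2)$. Since $\ell/t\ge1+\gamma/2$ and $h\to0$, the conditional mean of $S$ is eventually at least $(1+\gamma/4)hT$. Chebyshev's inequality now gives $\mathbf P(F)\to1$.

Therefore the total variation error, averaged over $v$, tends to one. ∎

## C Proof of Theorem 2.3

**Step I: a stability bound.** For $|b|\le1/(2\lambda)$, let $q_b(z)=p_b(z+b)$. Writing $w=z+b$, we have almost everywhere
$$\partial_bq_b(z)=\varphi(w)\big\{g(w)-w+b\,(g'(w)-wg(w))\big\}.$$
Since $|g(w)-w|\le w^2/(4\lambda)$, it follows that $|\partial_bq_b(z)|\le(1+w^2)\varphi(w)/\lambda$. Moreover, $q_{b'}(z)\ge\varphi(z+b')/2$ for $|b'|\le1/(2\lambda)$. Integrating the derivative from $b'$ to $b$ and applying the Cauchy–Schwarz inequality, we get
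$$\chi^2(q_b\|q_{b'})\le\frac{2(b-b')^2}{\lambda^2}\sup_{|c|\le1}\int\frac{(1+w^2)^2\varphi(w)^2}{\varphi(w+c)}\,dw=\frac{C_1(b-b')^2}{\lambda^2}. \tag{8}$$
This defines a numerical constant $C_1\ge1$.

**Step II: proof of (a).** Put $\lambda^2=8C_1D/x$, $t_k=2^{1-k}\lambda\sigma_+\sqrt n$ and $\hat f_0=Y$. For $k=1,\dots,K$, compute
$$b_i=\big[(Y_i-\hat f_{k-1,i})/t_k\big]_{1/(2\lambda)},\qquad z_i\sim q_{b_i}\ \text{independently},\qquad\hat f_k=\mathcal A(Y+t_kz,t_k).$$
At the first $k$ with $\|\hat f_k-\hat f_{k-1}\|_2>3t_k\sqrt D$, return $\hat f_{k-1}$. If there is no such $k$, return $\hat f_K$.

Let $k_*$ be the largest $k\le K$ with $t_k\ge2\lambda\sigma$. Then $t_{k_*}\le4\lambda\sigma$. Fix $1\le k\le k_*$, and consider the ideal draw $z_i^*\sim q_{\varepsilon_i/t_k}$. By the martingale property, the vector $\varepsilon/t_k+z^*$ has density
$$\prod_i\varphi(w_i)\cdot\mathbf E\prod_i\{1+\varepsilon_ig(w_i)/t_k\}=\prod_i\varphi(w_i).$$
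So $Y+t_kz^*$ has law exactly $\mathcal N(f^*,t_k^2\mathbf I_n)$. Let $\pi(\varepsilon)$ be the conditional probability that $\mathcal A$ has error above $t_k\sqrt D$ on this input. By (5), $\mathbf E\pi(\varepsilon)\le e^{-x}$.

Condition on $\varepsilon$ and the past, and suppose that $\|\hat f_{k-1}-f^*\|_2\le t_{k-1}\sqrt D$. Clipping is 1-Lipschitz and fixes $\varepsilon_i/t_k$, so $\|b-\varepsilon/t_k\|_2^2\le4D$. By (8), the likelihood ratio of $z$ with respect to $z^*$ has second moment at most $e^{4C_1D/\lambda^2}=e^{x/2}$. The conditional failure probability at step $k$ is therefore at most $e^{x/4}\pi(\varepsilon)^{1/2}$, and this quantity has expectation at most $e^{-x/4}$.

Initially, $\|\hat f_0-f^*\|_2\le\sigma\sqrt n\le t_0\sqrt D$. By induction, with probability at least $1-Ke^{-x/4}$, we have $\|\hat f_k-f^*\|_2\le t_k\sqrt D$ for all $k\le k_*$. On this event the procedure does not stop at any $k\le k_*$. Its error is at most
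$$t_{k_*}\sqrt D+\sum_{k>k_*}3t_k\sqrt D\le16\lambda\sigma\sqrt D,$$
which proves (a).

**Step III: the estimator for (b).** We work on the first $d$ coordinates and set all others to zero. Let $y$ and $v$ be independent and uniform on $\{\pm1\}^d$. Set $Y=y$ and $f_i^*=y_i(1+v_i)/2$. The vector $f^*$ determines $v$. Given $f^*$, each error is either zero or an independent uniform sign.

On input $(w,u)$, the estimator $\mathcal A$ forms $e=w-f^*$. It returns $f^*$ if $u^2<d/D$ and the following three tests pass:

1. $e$ is within Euclidean distance $Cu\sqrt H$ of the $\ell_4$ ball of radius $2ud^{1/4}$.
2. $|\langle f^*,e\rangle|\le Cu\sqrt{dH}$.
3. $|\sum_iv_i(e_i^2-u^2)|\le Cu^2\sqrt{dH}$.

In all other cases it returns zero.

If $u^2\ge d/D$, the zero output has squared error at most $Du^2$. If $e=uG$, each test fails with probability at most $2e^{-H}\le e^{-x}/4$, for a suitable $C$. For the first test this is Gaussian isoperimetry, since the ball has probability at least $13/16$. For the second it is the Gaussian tail bound. For the third it is Bernstein's inequality, using $H\le d$. Hence (5) holds.

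**Step IV: the calls reveal nothing.** Run the procedure with every call answered by zero. Its queries and its output are then functions of $y$ and its own randomness. Condition on these, so that $v$ remains uniform.

Fix a query $(w,u)$ with $u^2<d/D$, and put $z=w-y$ and $U=1+u$. Then $e_i=z_i+y_i(1-v_i)/2$, and direct expansion gives
$$\sum_iv_i(e_i^2-u^2)+2\langle f^*,e\rangle=\sum_iv_ic_i-\frac d2,\qquad c_i=z_i^2+2y_iz_i+\tfrac12-u^2 . \tag{9}$$

If the first test can pass for some $v$, fix a decomposition $z=z'+z''$ with $\|z'\|_4\le2Ud^{1/4}$ and $\|z''\|_2\le CU\sqrt H$. We have $|c_i|\le4z_i'^2+2U^2+4z_i''^2$. So we can write $c=c'+c''$ with $\|c'\|_2\le CU^2\sqrt d$ and $\|c''\|_1\le CU^2H$. Hoeffding's inequality then gives $|\sum_iv_ic_i|\le CU^2\sqrt{dH}$ with probability at least $1-2e^{-H}$.

On that event, passing the second and third tests would imply, by (9),
$$\frac d2\le CU^2\sqrt{dH}\le2Cd\Big(\sqrt{H/d}+\sqrt{dH}/D\Big)\le\frac{4Cd}{\sqrt{C_0}} .$$
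This is false for large $C_0$. Hence, with probability at least $1-2Ne^{-H}\ge3/4$, all true answers are zero and the true output equals the one just considered.

That output is independent of $v$. Each of its coordinates is at distance at least $1/2$ from $f_i^*$ with probability at least $1/2$, independently over $i$. Its squared error is therefore at least $d/16$ with probability at least $1-e^{-d/8}\ge3/4$. Averaging over $f^*$ produces a fixed instance, which proves (b). ∎

## D Proof of Theorem 3.1

**Step I: the rounds are well defined.** The probe rounds contribute at most $\lambda Kn^{-1/4}\le1/4$ to the left side of (3).

If the main round of stage $k$ is reached, the exit tests ensure that $\|\hat f_{l-1}-\hat f_{k-1}\|_\infty\le\tau_l/K$ for all $l\le k$. Put $z=y-\hat f_{k-1,i}$. Since $\psi$ is 1-Lipschitz and the $\tau_l$ are dyadic,
$$\sum_{l\le k}\Big|\psi\Big(\frac{y-\hat f_{l-1,i}}{\tau_l}\Big)\Big|\le1+\sum_l\frac{|z|}{\tau_l}\mathbf 1_{|z|\le16\tau_l}\le33 .$$
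The final round adds at most $2$. As $\hat\alpha_l\ge1/4$, these rounds contribute at most $35/150<1/4$. So (3) holds with $\gamma_0=1/2$.

**Step II: the comparison law.** We may assume that $\lambda K^{3/2}\eta\le1/3600$. Put
$$\Lambda=600\lambda,\qquad\theta_k=(f^*-\hat f_{k-1})/t_k,\qquad\alpha_k=\mathbf E\,\psi'(\varepsilon_1/\tau_k).$$
Let $Q$ keep the conditional laws of the probe rounds given by Lemma A.1. Let it draw the main message of stage $k$ from $\mathcal N(\theta_k,\mathbf I_n)$, and the final message from $\mathcal N(\theta_j,\mathbf I_n)$.

Call $\hat f_k$ accurate if $\|\hat f_k-f^*\|_4\le\eta t_k$. The pilot $\hat f_0$ is accurate because $n^{1/4}R\le n^{-1/4}t_0$. Thus $Q(E^c)\le K\delta$. In the next two steps, we consider only histories in which all pilots so far are accurate. For these,
$$\|\theta_k\|_4\le2\eta\le1/\Lambda,\qquad\|\theta_k\|_2^2\le4\eta^2\sqrt n .$$

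**Step III: estimation of the slope.** At stage $k$, the argument of $\psi$ is $\varepsilon_i/\tau_k+\Lambda\theta_{ki}$. Symmetry gives $\mathbf E\psi(\varepsilon_i/\tau_k)=0$. Since $\psi'$ is 1-Lipschitz, the means of Lemma A.1 satisfy
$$|n^{1/4}m_i-\alpha_k|\le\Lambda|\theta_{ki}|\ \text{ in the probe round},\qquad\Big|m_i-\frac{\alpha_k}{\hat\alpha_k}\theta_{ki}\Big|\le2\Lambda\theta_{ki}^2\ \text{ in the main round}. \tag{10}$$
In a probe round $|m_i|\le n^{-1/4}$, and in a main round $|m_i|\le6|\theta_{ki}|$. So $\|m\|_4\le1$ in every round, and $\|\bar L-1\|_4\le3\lambda K$ throughout.

The density $p_b$ has mean $b\,\mathbf P(|Z|\le\lambda)$ and second moment one. Hence $\hat\alpha_k$ has conditional variance at most $3/\sqrt n$ and conditional mean $n^{-1}\sum_in^{1/4}m_i/\bar L_i$. By (10), its bias is at most
$$\frac2n\sum_i\big(\Lambda|\theta_{ki}|+|\bar L_i-1|\big)\le C\lambda Kn^{-1/4}.$$
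Therefore
$$\mathbf E_Q\big[(\hat\alpha_k-\alpha_k)^2\mid\text{past}\big]\le C\lambda^2K^2/\sqrt n . \tag{11}$$

**Step IV: the divergence.** In the main round, (10) yields
$$\|m-\theta_k\|_2^2\le32(\hat\alpha_k-\alpha_k)^2\|\theta_k\|_2^2+8\Lambda^2\|\theta_k\|_4^4 .$$
Using $e^{-\lambda^2/2}=n^{-1/2}$, the divergence (6) is at most
$$C\eta^2\big\{\lambda^2K^2+\sqrt n\,(\hat\alpha_k-\alpha_k)^2\big\}.$$
The final round obeys this bound with $k=j$, so it at most doubles the sum of the bounds over stages. By (7) and (11),
$$\mathrm{TV}(P,Q)\le K\delta+C\lambda K^{3/2}\eta .$$

**Step V: the output.** With accurate pilots, $\|\hat f_{k-1}-\hat f_{k-2}\|_\infty\le6\eta t_k\le\tau_k/K$, so the first exit is never taken.

If $\tau_k\ge\sigma^*$, then $\alpha_k\ge\frac12-\frac1{16}=\frac7{16}$. By (11) and Chebyshev's inequality, the $Q$-probability of taking the second exit at some such stage, with accurate pilots, is at most $C\lambda^2K^3/\sqrt n\le C\lambda^2K^3\eta^2$.

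Note that $\tau_1\ge\sigma^*$. Outside these exceptional events, at least one stage is completed and $\tau_j\le\max(2\sigma^*,\tau_K)$. This is the claimed bound on $\hat t$.

Under $Q$, given any past in which a stage was completed, $W$ has law $\mathcal N(f^*,\hat t^2\mathbf I_n)$. By the triangle inequality, the law of $(\hat t,W)$ under $P$ is within $C(K\delta+\lambda K^{3/2}\eta)$ of the law of $(\hat t,f^*+\hat tG)$, where $G$ is independent of $\hat t$. A maximal coupling, conditionally on $\hat t$, completes the proof. ∎

## E Proof of Lemma 3.2

Let $y=f^*+uG$, and let $h$ be the error of the fitted mean. In both cases we show that $h\in\mathbf X\mathcal C$ and $\|h\|_2^2\le Du^2$. The $\ell_4$ bound then follows from the assumption on $\mathcal C$.

**Part (a).** Here $h=\mathbf Xv$ with $\|\mathbf Mv\|_0\le2s$. Taking for $J$ the $s$ largest entries of $\mathbf Mv$ shows that $v\in\mathcal C$. The vector $h$ lies in one of at most $q^{2s}$ subspaces $V$, each of dimension at most $r+2s$. The least squares property gives $\|h\|_2^2\le2u\langle G,h\rangle$. By Gaussian concentration and a union bound, with probability at least $1-\delta$,
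$$\|h\|_2\le2u\max_V\|\mathrm{Proj}_VG\|_2\le2u\Big(\sqrt{r+2s}+\sqrt{4s\log q+2\log(1/\delta)}\Big).$$

**Part (b).** We follow the argument of [3]. Note that $f^*=\boldsymbol\Pi f^*+\mathbf B\mathbf M\beta^*$. Put $\mu=2u\sqrt{2n\log(4q/\delta)}$. Let $\hat w$ minimize $\|w\|_1$ subject to $\|\mathbf B^\top(y-\mathbf Bw)\|_\infty\le\mu$, and return $\boldsymbol\Pi y+\mathbf B\hat w$.

With probability at least $1-\delta/2$, the vector $\mathbf M\beta^*$ is feasible. Let $J$ be its support and $\Delta=\hat w-\mathbf M\beta^*$. Then $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1$, and
$$\|\mathbf B\Delta\|_2^2\le2\mu\|\Delta\|_1\le4\mu\sqrt s\,\|\Delta_J\|_2\le\frac{4\mu\sqrt s}{\kappa\sqrt n}\|\mathbf B\Delta\|_2 .$$
With probability at least $1-\delta/2$, we also have $\|\boldsymbol\Pi G\|_2\le\sqrt r+\sqrt{2\log(2/\delta)}$. The error $h=u\boldsymbol\Pi G+\mathbf B\Delta$ equals $\mathbf Xv$ for some $v$ with $\mathbf Mv=\Delta$, so $v\in\mathcal C$. Since $\kappa\le2$, these bounds give the stated value of $D$. ∎
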